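\documentclass[a4paper,10pt]{amsart}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Om}{\Omega}
\newcommand{\ta}{\theta}
\newcommand{\Hs}{\mathcal{H}^1}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\db}{\bar\partial}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\divv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\loc}{\mathrm{loc}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Measure-valued shape derivatives on planar domains]{The structure of measure-valued shape derivatives of the Dirichlet energy on arbitrary planar domains}
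\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q10, 49Q12, 35R35, 28A75, 30E20}

\begin{document}
\begin{abstract}
We study the shape derivatives of the Dirichlet energy, with a bounded $H^1$ source, and of the simple Dirichlet eigenvalues of the Laplacian, at an arbitrary bounded open subset of the plane. These derivatives always exist in distributed form. We prove that whenever such a derivative is a measure, it is the sum of a two-sided Hadamard integral over a rectifiable set and of countably many Griffith terms located at crack tips. Both terms are identified through blow-ups of the state. No assumption is made on the boundary, and yet the derivative has neither a Cantor part nor an area part. The result is specific to functionals of energy type: we give a linear cost functional whose shape derivative is a measure with a nonzero Cantor part.
\end{abstract}
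\maketitle
\noindent\textbf{Keywords.} shape optimization; distributed shape derivatives; Hadamard formula; crack tips; Cauchy transform

\section{Introduction}

The derivative of a shape functional can be written in two ways. The distributed expression is an integral over the domain. It comes directly out of the Lagrangian method and needs no regularity of the geometry. For instance, Laurain, Lopes and Nakasato \cite[Section 5.2]{LLN} obtain it for the Dirichlet energy on an arbitrary open set. The boundary expression, or Hadamard formula, turns optimality conditions into free boundary conditions and gives the derivative its meaning as a force. In \cite{LLN,LS,L20} it is deduced from the distributed expression when the boundary is regular enough.

What remains of the boundary expression for irregular sets is an old question. The structure theorem of Hadamard and Zol\'esio \cite{DZ,HP} treats smooth boundaries. At a smooth crack an additional term appears at each tip. This is Griffith's energy release rate; see \cite{DD} and the structure theorems of \cite{FS,L05}. Lamboley and Pierre \cite{LP} treat sets of finite perimeter and single out the case where the derivative is a measure. Lipschitz domains and polygons are studied in \cite{L20}. All these works start from a geometric assumption, which supplies the set on which the formula is to be written.

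In this paper we make no geometric assumption. The least one can ask of a boundary expression is that it involve only the values of the vector field, in other words that the derivative be a measure. We ask which measures can then occur. The boundary may be fractal, have positive area, or contain a dense network of cracks, so one could expect forces spread over sets of any dimension between $0$ and $2$. For the perimeter of a convex set, the derivative is the curvature measure and may well be a Cantor measure.

Our main result, Theorem \ref{thm1}, says that for the Dirichlet energy in the plane the two classical mechanisms are the only ones. Let $u\in H^1_0(\Om)$ solve $-\Delta u=f$, with $f$ bounded and in $H^1$, and let $J(\Om)=\int_\Om|\nabla u|^2$. If $dJ(\Om)$ is a measure, then
\[
dJ(\Om)(\ta)=\int_\Sigma (k_-^2-k_+^2)\,\ta\cdot\nu\,d\Hs-\frac\pi2\sum_i K_i^2\,\ta(x_i)\cdot\tau_i .
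\]
Here $\Sigma\subset\partial\Om$ is rectifiable, $k_\pm$ are the slopes of $|u|$ on its two sides, and at each $x_i$ the function $|u|$ has the square root profile of a crack tip with intensity $K_i$ and direction $\tau_i$. The statement is local and also covers simple eigenvalues. It does not extend to cost functionals with a general adjoint state, as Proposition \ref{prop:cantor} shows.

The main task is to exclude a Cantor part. At almost every point a vector measure has an approximately constant direction, so we are led to blow-up limits in which the force is parallel to a fixed vector. Almgren's frequency \cite{Alm} is not monotone for these limits. However, the error term is antisymmetric, and it essentially cancels when the center is averaged with respect to the force itself. This leaves two behaviors, tips and flat pieces. We show that tips occur at only countably many points. At flat pieces, a certain quadratic expression in the force has a sign. If there were a Cantor part, this expression would be infinite, whereas the antisymmetry of the Cauchy kernel shows that it is finite.

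Section \ref{sec:main} contains the notations and the main theorem. In Section \ref{sec:complex} we write the derivative in complex form and study blow-ups. Crack tips are treated in Section \ref{sec:tips}, and the proof is completed in Section \ref{sec:cantor}. Section \ref{sec:appl} gives consequences and the counterexample, and Section \ref{sec:comp} compares the result and the method with earlier work. A technical lemma is proved in the Appendix.

\section{Structure theorem for shape derivatives of order zero}\label{sec:main}
\subsection{Notations and preliminary results}
We identify $\R^2$ with $\Cx$, write $z=z_1+iz_2$, and set $\db=(\partial_1+i\partial_2)/2$. The open disc of center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. The mean of a function $\psi$ over $B(x,r)$ is $\langle\psi\rangle_{x,r}$. We write $t^\pm=\max\{\pm t,0\}$, and $\sqrt z$ is the principal branch. The Cauchy transform of a finite complex measure $\sigma$ is
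\[
\Ca\sigma(z)=\frac1{2\pi}\int\frac{d\sigma(w)}{z-w},\qquad\text{so that}\qquad 2\db\,\Ca\sigma=\sigma .
\]
A set is \emph{rectifiable} if it is covered, up to an $\Hs$-null set, by countably many rotated Lipschitz graphs.

For a positive Radon measure $\mu$ let $\Theta^*(\mu,x)=\limsup_{r\to0}\mu(B(x,r))/r$. We use the standard density estimates \cite[Theorem 6.9]{Mat}:
\begin{itemize}
\item on $\{\Theta^*>0\}$ the measure $\Hs$ is $\sigma$-finite and $\Hs\ll\mu$;
\item on $\{\Theta^*<\infty\}$ we have $\mu\ll\Hs$;
\item a subset of $\{\Theta^*=0\}$ of $\sigma$-finite $\Hs$-measure is $\mu$-null.
\end{itemize}
We also need the following known criterion.

\begin{lemma}\label{lem:rect}
Let $\mu$ be a finite positive measure with compact support in $\Cx$. Let $E$ be a Borel set such that, for all $x\in E$,
\[
0<\Theta^*(\mu,x)<\infty\qquad\text{and}\qquad \sup_{r>0}\Big|\int_{|w-x|\ge r}\frac{d\mu(w)}{x-w}\Big|<\infty .
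\]
Then $E$ is rectifiable.
\end{lemma}
Indeed, by a theorem of Nazarov, Treil and Volberg \cite{NTV}, \cite[Theorem 8.13]{T14}, every subset of $E$ of positive measure has a subset of positive measure on which the Cauchy transform is bounded in $L^2(\mu)$. Such a subset is rectifiable by the theorem of David and L\'eger \cite{Leg}. The same combination is used in \cite[Section 4.1]{AHM}.

\subsection{Distributed shape derivatives of energy functionals}\label{sec:energy}
Let $\Om\subset\R^2$ be bounded and open, let $f\in L^\infty(\Om)$, and let $u\in H^1_0(\Om)$ solve $-\Delta u=f$ in $\Om$. We extend $u$ by zero. For $\ta\in C_c^\infty(\R^2,\R^2)$ define
\begin{equation}\label{G}
G_u(\ta):=\int_\Om S:D\ta-2f\,\nabla u\cdot\ta,\qquad S:=2\nabla u\otimes\nabla u-|\nabla u|^2I_2 .
\end{equation}
Since $\divv S=2\Delta u\nabla u$ in $\Om$, the distribution $G_u$ is supported in $\partial\Om$. It is the Eulerian shape derivative in the following two cases.
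\begin{itemize}
\item Let $f\in H^1(\R^2)\cap L^\infty(\R^2)$ be fixed and $J(\Om)=\int_\Om|\nabla u|^2$. Then $dJ(\Om)=G_u$. This is the formula of \cite[Section 5.2]{LLN}, after writing $\int u\divv(f\ta)=-\int f\nabla u\cdot\ta$.
\item Let $\lambda(\Om)$ be a simple Dirichlet eigenvalue, $u$ its $L^2$-normalized eigenfunction and $J=-\lambda$. Then $f=\lambda u$ is bounded and $dJ(\Om)=G_u$; see \cite[Chapter 5]{HP}.
\end{itemize}
We say that $G_u$ has \emph{order zero} in an open set $U$ if it is a vector-valued Radon measure there. Equivalently, $|G_u(\ta)|\le C_V\|\ta\|_\infty$ for every $V\Subset U$ and all $\ta\in C_c^\infty(V,\R^2)$.

\subsection{Main result}
\begin{theorem}\label{thm1}
Let $\Om\subset\R^2$ be any bounded open set, let $f\in L^\infty(\Om)$, and let $u\in H^1_0(\Om)$ solve $-\Delta u=f$ in $\Om$. Suppose that $G_u$ has order zero in an open set $U\subset\R^2$. Then $u$ is continuous in $U$, and there exist
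\begin{itemize}
\item a rectifiable Borel set $\Sigma\subset\partial\Om\cap U$ with a Borel unit normal $\nu$, and Borel functions $k_\pm:\Sigma\to[0,\infty)$,
\item at most countably many points $x_i\in\partial\Om\cap U$, with numbers $K_i>0$ and unit vectors $\tau_i$,
\end{itemize}
such that $|k_+^2-k_-^2|\,\Hs|_\Sigma+\sum_iK_i^2\delta_{x_i}$ is locally finite in $U$ and
\begin{equation}\label{structure}
G_u(\ta)=\int_\Sigma (k_-^2-k_+^2)\,\ta\cdot\nu\,d\Hs-\frac\pi2\sum_i K_i^2\,\ta(x_i)\cdot\tau_i\qquad\text{for all }\ta\in C_c^\infty(U,\R^2).
\end{equation}
Moreover, as $r\to0$, locally uniformly and in $H^1_\loc$,
\begin{align}
r^{-1}|u(x+rz)|&\to k_+(x)(z\cdot\nu(x))^++k_-(x)(z\cdot\nu(x))^-&&\text{for all }x\in\Sigma,\label{flat}\\
r^{-1/2}|u(x_i+r\tau_iz)|&\to K_i\re\sqrt z&&\text{for all }i.\label{tip}
\end{align}
\end{theorem}

\begin{remark}
The right-hand side of \eqref{structure} has order zero, so the hypothesis is also necessary. Both terms occur for a disc with a straight slit. In that example $k_\pm^2$ behave like the inverse distance to the tip, so only their difference is integrable.
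\end{remark}
\begin{remark}
The hypothesis may come from the geometry, as for Lipschitz domains \cite{LP}. It may also come from a one-sided optimality condition. If $G_u(\ta)\ge0$ for all $\ta\in C_c^\infty(U,\R^2)$ with values in a fixed convex cone with nonempty interior, then $G_u$ has order zero in $U$, because positive distributions are measures.
\end{remark}

\section{Complex form of the shape derivative}\label{sec:complex}
\subsection{Admissible functions}
For a real function $u\in H^1_\loc$ we set
\[
g:=\partial_1u-i\partial_2u,\qquad \phi:=g^2,\qquad \sigma:=2\db\phi .
\]
Then $|\phi|=|\nabla u|^2$, the function $\phi$ determines $\nabla u$ up to sign, and $\phi$ does not change when $u$ is replaced by $|u|$. When $\sigma$ is a Radon measure we put
\[
h(x,r):=\langle|\phi|\rangle_{x,r},\qquad s(x,r):=\frac{|\sigma|(B(x,r))}{r},\qquad m:=h+s .
\]
In a disc $B=B(x,r)$, Weyl's lemma gives
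\begin{equation}\label{decomp}
\phi=\Ca(\sigma|_B)+\psi,\qquad\psi\text{ holomorphic in }B,\qquad\langle|\psi|\rangle_{x,r}\le Cm(x,r).
\end{equation}
Since $1/z\in L^p_\loc$ for $p<2$, we get $\langle|\phi|^p\rangle_{x,t}^{1/p}\le C\,m(x,r)$ for $t<r$, with $C$ depending on $p$ and $t/r$. By Morrey's inequality $u\in C^{0,\beta}_\loc$ for all $\beta<1/2$, and
\begin{equation}\label{sup}
\sup_{B(x,r/2)}u^2\le Cr^2m(x,r)\qquad\text{if }u(x)=0 .
\end{equation}

\begin{definition}
A continuous function $u\ge0$ in $H^1_\loc(U)$ is \emph{admissible} in $U$ if $\sigma$ is a Radon measure in $U$ and $-\Delta u=f$ in $\{u>0\}$ for some bounded $f$. We write $Z:=\{u=0\}$ and take $f=0$ on $Z$.
\end{definition}

For an admissible function we have
\begin{equation}\label{ident}
\Delta(u^2)=2|\phi|-2fu,\qquad \mu:=\Delta u+f\ge0,\qquad \int_{V\cap\{u<t\}}|\phi|\le C_V\,t\quad\text{for }V\Subset U .
\end{equation}
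The first identity follows by testing the equation with $\vp(u-\ep)^+$ and letting $\ep\to0$. Testing with $\vp\min\{(u-\ep)^+/t,1\}$ gives in the same way
\[
\frac1t\int_{\{u<t\}}\vp|\phi|=\int\min\{u/t,1\}\,(f\vp-\nabla u\cdot\nabla\vp).
\]
The right-hand side is bounded and tends to $\langle\Delta u+f,\vp\rangle$ as $t\to0$, which proves the other two statements. Note that $\sigma$ is not used in this argument. By elliptic regularity we also have
\begin{equation}\label{bulk}
\sigma=-2fg\,dz\qquad\text{in }\{u>0\}.
\end{equation}

\begin{lemma}\label{lem:red}
Under the assumptions of Theorem \ref{thm1}, $|u|$ is admissible in $U$ and $G_u(\ta)=-\re\int_Z\ta\,d\sigma$.
\end{lemma}
\begin{proof}
A direct computation gives $S:D\ta=2\re(\phi\,\db\ta)$ and $\nabla u\cdot\ta=\re(g\ta)$. Hence $G_u(\ta)=-\re\langle\sigma+2fg,\ta\rangle$. Using $\ta$ and $i\ta$, we see that $\sigma$ is a measure in $U$, so $u$ is continuous there. Testing the equation with $u\vp\in H^1_0(\Om)$ gives $\divv(u\nabla u)=|\nabla u|^2-fu$ in $\R^2$. Testing this identity with $\vp/u$, where $\vp\in C_c^\infty(U\cap\{u\ne0\})$, gives $-\Delta u=f$ in $U\cap\{u\neq0\}$. So $|u|$ is admissible, with source $f\operatorname{sgn}u$. The formula follows from \eqref{bulk}, since $g=0$ almost everywhere on $Z$.
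\end{proof}

From now on we work with admissible functions. For $|\zeta|=1$ and $r,M>0$, the rescaling
\begin{equation}\label{resc}
z\mapsto\frac{u(x+r\zeta z)}{r\sqrt M}
\end{equation}
is admissible. It multiplies $\phi$ by $\zeta^2/M$, the measure $\sigma$ by $\zeta/(rM)$, the quantities $h,s,m$ by $1/M$, and $f$ by $r/\sqrt M$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:basic}
\textup{(i)} Let $u_j$ be admissible in $B_{R_j}$, where $R_j\to R\in(0,\infty]$. Assume that $u_j(0)=0$, that $\|f_j\|_\infty\to0$, and that $m_j(0,t)$ is bounded for each $t<R$. Then a subsequence converges in $B_R$, locally uniformly and in $H^1_\loc$, to an admissible function with $f=0$. In particular $\phi_j\to\phi$ in $L^1_\loc$ and $\sigma_j\rightharpoonup\sigma$.

\textup{(ii)} Let $v$ be admissible in $B_R$ with $f=0$ and $v(0)=0$. If $\phi=1$, then $v=|z_1|$. If $\phi=a/z$ with $a>0$, then $v=2\sqrt a\re\sqrt z$.

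\textup{(iii)} Let $u$ be admissible in $B_1$, $c\in\Cx$ and $0<\rho\le1$. Assume that $\langle|\phi-c|\rangle_{0,1}\le\delta$ and $s(0,t)\le\delta t^{1/2}$ for $\rho\le t\le1$. Then there is $c'\in\Cx$ with $|c'-c|\le C\delta$ and $\langle|\phi-c'|\rangle_{0,\rho}\le C\delta\rho^{1/2}$.
\end{lemma}

\subsection{Good points}
By the Besicovitch differentiation theorem, for $|\sigma|$-almost every $x$ there is a unit complex number $e(x)$ such that
\begin{equation}\label{polar}
\omega(x,r):=\sup_{t\le r}\frac{\big|e(x)\sigma-|\sigma|\big|(B(x,t))}{|\sigma|(B(x,t))}\to0\qquad\text{as }r\to0 .
\end{equation}
If $\omega(x,r)\le1/2$ and $\chi$ is a radially nonincreasing cutoff supported in $B(x,r)$, the layer-cake formula gives $\int\chi\,d|\sigma|\le2|\int\chi\,d\sigma|=4|\int\phi\,\db\chi|$. Hence
\begin{equation}\label{sh}
|\sigma|(B(x,t))\le\frac{C}{r-t}\int_{B(x,r)}|\phi|\qquad\text{for }t<r .
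\end{equation}

\begin{definition}
A point $x\in Z$ is \emph{good} if \eqref{polar} holds and $\limsup_{r\to0}s(x,r)>0$.
\end{definition}

\begin{lemma}\label{lem:good}
Let $u$ be admissible.
\begin{itemize}
\item[(i)] For every sequence $r_k\to0$, the set $\{x\in Z:h(x,r_k)\to0\}$ is $|\sigma|$-null.
\item[(ii)] $|\sigma|$-almost every $x\in Z$ is good and satisfies $\Theta^*(\mu,x)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{sh} and \eqref{sup}, almost every point of this set satisfies $\sup_{B(x,r_k/4)}u=o(r_k)$. By Egorov's theorem it suffices to prove $|\sigma|(F)=0$ when $F$ is compact and $u<\ep_kr_k$ on the $r_k/4$-neighborhood of $F$, with $\ep_k\to0$. Let $\chi_k=(1-4\operatorname{dist}(\cdot,F)/r_k)^+$. For $\ta\in C_c^\infty(U)$, the last estimate in \eqref{ident} gives
\[
\Big|\int\ta\chi_k\,d\sigma\Big|\le\frac C{r_k}\int_{\supp\ta\cap\{u<\ep_kr_k\}}|\phi|\le C\ep_k .
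\]
Thus $\int_F\ta\,d\sigma=0$ for all $\ta$, and $|\sigma|(F)=0$.

(ii) Let $x\in Z$ with $\Theta^*(\mu,x)=0$. By Jensen's formula the mean of $u$ on $\partial B(x,r)$ is $\frac1{2\pi}\int_0^r\mu(B(x,t))\frac{dt}t+O(r^2)=o(r)$. Since $u\ge0$ and $\Delta u\ge-\|f\|_\infty$, it follows that $\sup_{B(x,r)}u=o(r)$. Then $h(x,r)\to0$ by the first identity in \eqref{ident}. By (i), $\sigma|_Z$ is therefore carried by $\{\Theta^*(\mu,\cdot)>0\}$. This set has $\sigma$-finite $\Hs$-measure, so its subset where $s(x,r)\to0$ is $|\sigma|$-null.
\end{proof}

\subsection{Aligned sequences}
\begin{definition}
A sequence $u_j$, admissible in $B_{R_j}$ with $R_j\to R\in(0,\infty]$, is \emph{aligned} if
\begin{itemize}
\item $\|f_j\|_\infty\to0$, the origin is a good point of every $u_j$, and $e_j(0)\to1$;
\item for each $t<R$, we have $\omega_j(0,t)\to0$ and $h_j(0,t)$ is bounded.
\end{itemize}
\end{definition}
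By \eqref{sh}, Lemma \ref{lem:basic}(i) applies to aligned sequences. Every limit satisfies $\sigma\ge0$, and $|\sigma_j|\rightharpoonup\sigma$.

It may happen that $\sigma$ vanishes in the limit, because the two sides of a crack nearly balance each other. The next lemma shows that the limit still remembers the direction of the force: the crack has to be perpendicular to it.

\begin{lemma}\label{lem:perp}
Let $v$ be the limit of an aligned sequence. If $\sigma=0$ near the origin, so that $\phi$ is holomorphic there, then $\phi(0)\in[0,\infty)$.
\end{lemma}
\begin{proof}
Suppose $c:=\phi(0)\neq0$. We rescale $u_j$ with radii tending slowly to zero and with $M=|c|$. Thus we may assume that $|c|=1$, that $\omega_j(0,1)\to0$, and that
\[
\delta_j:=1/j+\langle|\phi_j-c|\rangle_{0,1}+s_j(0,1)+\|f_j\|_\infty^{1/2}\to0 .
\]
Let $\rho_j:=\sup\{t\le1:s_j(0,t)>8\delta_jt^{1/2}\}$. This number is positive because the origin is a good point, and $\rho_j\le1/4$ because $s_j(0,t)\le\delta_j/t$. We have $s_j(0,t)\le8\delta_jt^{1/2}$ on $[\rho_j,1]$, with equality at $\rho_j$. Put $\ep_j:=\delta_j\rho_j^{1/2}$. Lemma \ref{lem:basic}(iii) gives $c_j\to c$ with $\langle|\phi_j-c_j|\rangle_{0,3\rho_j}\le C\ep_j$.

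Choose unit numbers $\zeta_j\to\zeta$ with $\zeta_j^2c_j=|c_j|$, and apply \eqref{resc} with $r=\rho_j$, rotation $\zeta_j$ and $M=|c_j|$. We keep the same notation. In $B_3$ we now have
\[
\phi_j=1+\ep_j\psi_j,\qquad\|f_j\|_\infty=o(\ep_j),
\]
where $\psi_j$ is bounded in $L^1(B_3)$ and the measures $2\db\psi_j=\sigma_j/\ep_j$ are bounded. As in \eqref{decomp}, $\psi_j$ is bounded in $L^{3/2}_\loc$, and we may assume $\psi_j\rightharpoonup\psi$ in that space. Since $\omega_j\to0$ and $s_j(0,1)/\ep_j\to8$,
\[
\kappa:=2\db\psi=\zeta\lambda\qquad\text{with }\lambda\ge0,\ \lambda\neq0 .
\]
By Lemma \ref{lem:basic}(i) and (ii), $u_j\to|z_1|$ locally uniformly and in $H^1_\loc$. Together with \eqref{bulk}, this shows that $\kappa$ is supported in $\{z_1=0\}$.

We claim that, in $L^1_\loc(B_3)$,
\begin{equation}\label{lin}
\frac{|\phi_j|-1}{\ep_j}-\re\psi_j\to0\qquad\text{and}\qquad\frac{\partial_2(u_j^2)}{\ep_j}+z_1\im\psi_j\to0 .
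\end{equation}
The first expression is bounded by $C\ep_j^{1/2}|\psi_j|^{3/2}$. For the second, let $A_j=\{\ep_j|\psi_j|\le1/2\}$. On $A_j$ we have $|\partial_1u_j|\ge1/2$ and $\partial_2(u_j^2)=-\ep_j(u_j/\partial_1u_j)\im\psi_j$, and $u_j/\partial_1u_j\to z_1$ boundedly and in measure. Outside $A_j$ we have $|\partial_2u_j|\le C\ep_j|\psi_j|$, and the measure of this complement tends to zero. As $\psi_j$ is locally equi-integrable, \eqref{lin} follows.

Apply $\ep_j^{-1}\partial_2$ to the first identity in \eqref{ident} and pass to the limit with \eqref{lin}. We obtain $-\Delta(z_1\im\psi)=2\partial_2\re\psi$, that is,
\[
z_1\Delta\im\psi+2\im\kappa=0 .
\]
Now $\Delta\im\psi=\partial_1\im\kappa-\partial_2\re\kappa$ and $z_1\kappa=0$. Hence $z_1\Delta\im\psi=-\im\kappa$, and we conclude that $\im\kappa=0$. So $\zeta=\pm1$ and $c=\bar\zeta^2=1$.
\end{proof}

\section{Crack tips}\label{sec:tips}
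\subsection{The frequency function}
Let $v$ be admissible in $\Cx$ with $f=0$ and $\sigma\ge0$. By \eqref{bulk}, $\supp\sigma\subset Z$. For $y\in\supp\sigma$, in polar coordinates $(r,\vartheta)$ centered at $y$, define
\begin{align*}
H(y,r)&:=\int_0^{2\pi}v^2\,d\vartheta, & D(y,r)&:=\int_{B(y,r)}|\phi|,\\
Q(y,r)&:=\int_0^{2\pi}(r\partial_rv)^2\,d\vartheta, & P(y,r)&:=\int_{B(y,r)}(z_1-y_1)\,d\sigma(z).
\end{align*}
The functions $H$ and $D$ are positive and locally absolutely continuous in $r>0$. For almost every $r$,
\begin{equation}\label{freq}
rH'=2D=2\int_0^{2\pi}v\,r\partial_rv\,d\vartheta,\qquad rD'=2Q-P .
\end{equation}
The first identity follows from \eqref{ident}. For the second, test $\sigma=2\db\phi$ with $z-y$ times a radial cutoff. This gives $\int_{B(y,r)}(z-y)\,d\sigma=\int_0^{2\pi}(r\partial_rv-i\partial_\vartheta v)^2d\vartheta$, and we take real parts. From \eqref{freq} and \eqref{sh} we also get
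\begin{equation}\label{DH}
D(y,r/2)\le CH(y,r),\qquad \sigma(B(y,r/4))\le CH(y,r)/r .
\end{equation}

\begin{lemma}\label{lem:dirac}
If moreover $\sigma\ne0$ has compact support and $\phi=\Ca\sigma$, then $\sigma$ is a point mass.
\end{lemma}
\begin{proof}
Choose $y\in\supp\sigma$ with maximal first coordinate, so that $P(y,r)\le0$. By \eqref{freq}, the frequency $N=D/H$ satisfies
\[
rN'\ge\frac2H\int_0^{2\pi}(r\partial_rv-Nv)^2d\vartheta\qquad\text{and}\qquad r(\log H)'=2N .
\]
Since $\phi=\Ca\sigma$, we have $D\le Cr$, hence $H\le Cr$ for large $r$, and $N(\infty)\le1/2$. Since $v\in C^{0,\beta}_\loc$ for all $\beta<1/2$ and $v(y)=0$, we have $N(0+)\ge1/2$. So $N\equiv1/2$, and $v$ is homogeneous of degree $1/2$ about $y$. Then $\sigma(B(y,r))$ does not depend on $r$.
\end{proof}

\subsection{Tips are countable}
For an admissible function, and $x,r$ with $h(x,r)>0$, we measure the distance to a tip by
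\[
\dd(x,r):=\frac1{I_x(r)}\min_{a\in\Cx}\int_{B(x,r)}\Big|\phi(z)-\frac a{z-x}\Big|\,dz,\qquad I_x(r):=\int_{B(x,r)}|\phi| .
\]
This quantity is invariant under \eqref{resc}. It is continuous in $(x,r)$ and under $L^1_\loc$ convergence of $\phi$. As $\int_{B_t}|z|^{-1}dz=2\pi t$, we have for $t\le r$
\begin{equation}\label{Ix}
\Big|\frac{I_x(t)}{I_x(r)}-\frac tr\Big|\le2\dd(x,r),\qquad \dd(x,t)\le\frac{I_x(r)}{I_x(t)}\,\dd(x,r).
\end{equation}
In particular, $h(x,r/2)\ge\frac32h(x,r)$ whenever $\dd(x,r)\le1/16$.

\begin{proposition}\label{prop:tips}
Let $u$ be admissible. There are at most countably many good points $x$ for which some sequence $r_j\to0$ satisfies $h(x,r_j)\ge1$ and $\dd(x,r_j)\to0$.
\end{proposition}
\begin{proof}
\emph{Step 1.} We show that there is $\ep_0\in(0,1/16]$ with the following property. If $v$ is admissible in $B_1$ with $f=0$, $\sigma\ge0$, $v(0)=0$ and $\dd(0,1)\le\ep_0$, then $\sigma(\{1/4\le|z|\le1/2\})=0$.

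Otherwise, by Lemma \ref{lem:good}, there are such functions $v_j$ with $h_j(0,1)=1$ and $\dd_j(0,1)\to0$, having good points $y_j$ in this annulus. By \eqref{sh} and Lemma \ref{lem:basic}(i), a subsequence converges to some $v$ with $\phi=a/z$ and $a\ne0$, and $y_j\to y$. Since $\sigma=2\pi a\delta_0\ge0$, we have $a>0$ and $v=2\sqrt a\re\sqrt z$. As $v(y)=0$, the point $y$ lies on the negative real axis, so $\phi(y)<0$. But $v_j(y_j+\cdot)$ is aligned in $B_{1/4}$, and this contradicts Lemma \ref{lem:perp}.

\emph{Step 2.} We show that $\dd(x,r)\to0$ as $r\to0$ at every point $x$ as in the statement. If not, there is $\ep\in(0,\ep_0]$ with $\limsup_{r\to0}\dd(x,r)>\ep$. For large $j$, let $\rho_j$ be the largest radius below $r_j$ with $\dd(x,\rho_j)=\ep$. By \eqref{Ix}, $r_j/\rho_j\to\infty$. Since $\dd(x,\cdot)\le1/16$ on $[\rho_j,r_j]$, we have
\[
h(x,t\rho_j)\le Ct^{-1/2}h(x,\rho_j)\qquad\text{for }1\le t\le r_j/\rho_j .
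\]
In particular $M_j:=h(x,\rho_j)\to\infty$. The rescalings \eqref{resc} with radius $\rho_j$, rotation $e(x)$ and $M=M_j$ are therefore aligned, with $R=\infty$. A limit $v$ satisfies $h(0,1)=1$ and $\dd(0,1)=\ep$, while $\dd(0,t)\le\ep_0$ and $h(0,t)\le Ct^{-1/2}$ for $t\ge1$.

By Step 1, applied at all scales $t\geq1$, its measure $\sigma$ has compact support. By Liouville's theorem $\phi=\Ca\sigma$. Lemma \ref{lem:dirac} then gives $\phi=a/(z-y)$ with $a>0$ and $y\in Z$, so $v=2\sqrt a\re\sqrt{z-y}$. We have $y\ne0$ because $\dd(0,1)>0$. As $v(0)=0$, it follows that $\phi(0)<0$, which again contradicts Lemma \ref{lem:perp}.

\emph{Step 3.} Let $x\ne x'$ and $r=2|x-x'|$, and suppose $\dd(x,r)\le\ep$ and $\dd(x',r)\le\ep$. We may assume $I_x(r)\ge I_{x'}(r)$. For $t\le1/4$,
\[
(t-2\ep)I_x(r)\le I_x(tr)\le(\ep+Ct^2)I_{x'}(r).
\]
This is impossible for a suitable $t$ once $\ep$ is smaller than an absolute constant. For such $\ep$, the points with $\dd(x,r)\le\ep$ for all $r\le1/n$ are therefore $1/(2n)$-separated. Together with Step 2, this proves the proposition.
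\end{proof}

\section{Absence of a Cantor part}\label{sec:cantor}
\subsection{A quadratic functional}
For an admissible function and a Lipschitz function $\chi$ with compact support, set
\[
\Lambda(\chi):=\lim_{r\to0}2\int\chi(y)\,\langle\phi\rangle_{y,r}\,d\sigma(y).
\]
Formally $\Lambda=2\db(\phi^2)$. To see that the limit exists, take an open set $B\Subset U$ containing $\supp\chi$ and write $\phi=\Ca(\sigma|_B)+\psi$. The mean of $1/(z-w)$ over $z\in B(y,r)$ equals $\overline{(y-w)}/\max\{|y-w|,r\}^2$, which is odd in $y-w$. Symmetrizing and using dominated convergence, we get
\begin{equation}\label{Lam}
\Lambda(\chi)=\frac1{2\pi}\iint_{B\times B,\ y\ne w}\frac{\chi(y)-\chi(w)}{y-w}\,d\sigma(y)\,d\sigma(w)+2\int\chi\psi\,d\sigma .
\end{equation}
Call $\chi$ an \emph{$L$-bump at $(x,r)$} if $0\le\chi\le1$, $\chi$ vanishes outside $B(x,2r)$, and its Lipschitz constant is at most $L/r$. For such $\chi$, \eqref{Lam} and \eqref{decomp} give
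\begin{equation}\label{crude}
|\Lambda(\chi)|\le C(1+L)\,m(x,3r)\,|\sigma|(B(x,3r)).
\end{equation}

\subsection{The averaged frequency}
\begin{proposition}\label{prop:pos}
Let $v$ be admissible in $\Cx$ with $f=0$, $\sigma\ge0$ and $\sup_{t\ge1}m(0,t)<\infty$. Assume that there is $\ep_*>0$ with
\begin{equation}\label{notip}
\dd(y,r)\ge\ep_*\qquad\text{for all }y\in\supp\sigma\text{ and }r>0 .
\end{equation}
Then $\sigma$ has no atoms. Moreover, for every Lipschitz $\chi\ge0$ with compact support, $\Lambda(\chi)$ is real and nonnegative, and it is positive if $\int\chi\,d\sigma>0$.
\end{proposition}
\begin{proof}
If $\sigma'$ is a finite measure with $\sigma'(\{y\})=0$, then $\int_{B(y,r)}|\Ca\sigma'|=o(r)$ by dominated convergence. So $\dd(y,r)\to0$ at an atom of $\sigma$, and \eqref{notip} excludes atoms. We may assume $\sigma\ne0$.

\emph{Step 1: monotonicity.} Let $\eta(y)=e^{-|y|}$. Denote by $\mathsf H(r),\mathsf D(r),\mathsf Q(r),\mathsf P(r)$ the integrals of $H,D,Q,P$ with respect to $\eta(y)\,d\sigma(y)$. Since $\sigma$, $v$ and $\int_{B_t}|\phi|$ grow at most polynomially, they are finite for almost every $r$ and satisfy $r\mathsf H'=2\mathsf D$ and $r\mathsf D'=2\mathsf Q-\mathsf P$. By antisymmetry, for $r\le1$,
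\[
|\mathsf P(r)|=\frac12\Big|\iint_{|z-y|<r}(z_1-y_1)\big(\eta(y)-\eta(z)\big)\,d\sigma(z)\,d\sigma(y)\Big|\le Cr^2\int\sigma(B(y,r))\,\eta\,d\sigma(y).
\]
Divide the plane into squares $q$ of side $r/10$, with centers $y_q$. By the Cauchy--Schwarz inequality and \eqref{DH}, the last integral is at most
\[
C\sum_q\eta(y_q)\sigma(q)^2\le C\int\sigma(B(y,r/4))\,\eta\,d\sigma(y)\le C\,\mathsf H(r)/r .
\]
Hence $|\mathsf P|\le Cr\mathsf H$, and the averaged frequency $\mathsf N:=\mathsf D/\mathsf H$ satisfies
\begin{equation}\label{mono}
r\mathsf N'\ge\frac2{\mathsf H}\int\!\!\int_0^{2\pi}(r\partial_rv-\mathsf Nv)^2\,d\vartheta\;\eta\,d\sigma(y)-Cr .
\end{equation}
So $\mathsf N+Cr$ is nondecreasing on $(0,1]$, and $\alpha:=\mathsf N(0+)\in[0,\infty)$ exists.

If $\alpha>1$, then $\mathsf H(r)=o(r^2)$, and $\int h(y,r)\,\eta\,d\sigma\to0$ by \eqref{DH}. Then $h(y,r_k)\to0$ for $\sigma$-almost every $y$ along some sequence $r_k\to0$, contradicting Lemma \ref{lem:good}(i). Hence $\alpha\le1$.

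\emph{Step 2: blow-ups.} For $A>1$ let
\[
X_A(y,r):=\int_{r/A}^{Ar}\int_0^{2\pi}(t\partial_tv-\alpha v)^2\,d\vartheta\,\frac{dt}t ,
\]
in polar coordinates centered at $y$. Since $\mathsf N$ is bounded, $\mathsf H(Ar)\le C_A\mathsf H(r)$ for small $r$. So \eqref{mono} gives $\int X_A(y,r)\,\eta\,d\sigma=o(\mathsf H(r))$ as $r\to0$. By Chebyshev's inequality there are $A(r)\to\infty$ and $\delta(r)\to0$ such that the set $Y_r$ of good points with $X_{A(r)}(y,r)\le\delta(r)H(y,r)$ satisfies
\begin{equation}\label{Yr}
\int_{\Cx\setminus Y_r}H(y,r)\,\eta\,d\sigma=o(\mathsf H(r)).
\end{equation}
In particular $Y_r\ne\emptyset$ for small $r$.

Let $r_j\to0$, $y_j\in Y_{r_j}$ and $v_j(z)=v(y_j+r_jz)/H(y_j,r_j)^{1/2}$. The radial derivative of $|z|^{-\alpha}v_j$ tends to zero in $L^2$ of every annulus. Hence $H_j(0,t)\to t^{2\alpha}$ for all $t>0$, and $v_j$ is aligned by \eqref{DH}. Every limit $w$ is homogeneous of degree $\alpha$, with $w(0)=0$ and $w\not\equiv0$. As $w$ is continuous, $\alpha>0$. As $w$ is harmonic where it is positive, the components of $\{w>0\}$ are sectors of opening $\pi/\alpha$. So $\alpha\ge1/2$, and there are three cases.
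\begin{itemize}
\item If $\alpha=1/2$, then $\phi_w=a/z$ with $a\neq0$. Thus $\dd(y_j,r_j)\to0$, contradicting \eqref{notip}.
\item If $1/2<\alpha<1$, there is a single sector, of opening in $(\pi,2\pi)$. On each of its two sides $\sigma_w=|\nabla w|^2\,\bar n\,\Hs$, where $n$ is the inner normal. The two normals differ, contradicting $\sigma_w\ge0$.
\item Hence $\alpha=1$, and $w=k_+(z\cdot\nu)^++k_-(z\cdot\nu)^-$ for a unit vector $\nu$.
\end{itemize}
In the last case,
\begin{equation}\label{twoplane}
\phi_w=k_\pm^2\bar\nu^2\ \text{ on }\{\pm z\cdot\nu>0\},\qquad \sigma_w=(k_+^2-k_-^2)\,\bar\nu\,\Hs|_{\{z\cdot\nu=0\}} .
\end{equation}
If $k_+\ne k_-$, then $\sigma_w\ge0$ forces $\nu=\pm1$, so $\phi_w\ge0$. If $k_+=k_-$, then $\phi_w$ is constant, and $\phi_w\ge0$ by Lemma \ref{lem:perp}. Thus every limit satisfies $\phi_w=|\phi_w|$.

\emph{Step 3: conclusion.} By Step 2, $|\langle\phi\rangle_{y,r/2}-h(y,r/2)|\le o(1)H(y,r)/r^2$ uniformly in $y\in Y_r$. For the other points of $\supp\sigma$ the left-hand side is at most $CH(y,r)/r^2$, by \eqref{DH}. Since $\mathsf N\ge1-Cr$, we have $\mathsf H(r)\le Cr^2$. So \eqref{Yr} yields
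\[
\int\big|\langle\phi\rangle_{y,r}-h(y,r)\big|\,\eta\,d\sigma\to0,\qquad\text{and hence}\qquad\Lambda(\chi)=\lim_{r\to0}2\int\chi(y)h(y,r)\,d\sigma(y)\ge0 .
\]
If this limit is zero, then $h(y,r_k)\to0$ for $\sigma$-almost every $y\in\{\chi>0\}$ along some sequence $r_k\to0$. Lemma \ref{lem:good}(i) then gives $\int\chi\,d\sigma=0$.
\end{proof}

\subsection{Points of infinite density}
\begin{proposition}\label{prop:main}
Let $u$ be admissible in $U$. Then $\limsup_{r\to0}m(x,r)<\infty$ for $|\sigma|$-almost every $x\in Z$ that is not an atom of $\sigma$.
\end{proposition}
\begin{proof}
Suppose not. A countable set of non-atoms is $|\sigma|$-null. So Lemma \ref{lem:good}, Proposition \ref{prop:tips} and the theorems of Lusin and Egorov give a compact set $F_0$ of good points, with $|\sigma|(F_0)>0$, on which the following hold.
\begin{itemize}
\item $\limsup_{r\to0}m(x,r)=\infty$.
\item $\omega(x,r)\to0$ uniformly, $e$ is continuous and, after a rotation, $|e-1|\le1/10$.
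\item For some $\ep_*>0$, we have $\dd(x,r)\ge\ep_*$ whenever $r\le\ep_*$ and $h(x,r)\ge1$.
\end{itemize}
Choose a compact set $F\subset F_0$, with $|\sigma|(F)>0$, on which
\begin{equation}\label{dens}
\frac{|\sigma|(B(x,r)\setminus F_0)}{|\sigma|(B(x,r))}\to0\qquad\text{uniformly as }r\to0 .
\end{equation}
Fix $r_0\in(0,1)$ such that the $2r_0$-neighborhood of $F$ is relatively compact in $U$, and let $V$ be the $r_0$-neighborhood of $F$. Then
\begin{equation}\label{small}
m(y,t)\le C/t^2\qquad\text{for }y\in V,\ t\le r_0 .
\end{equation}

\emph{Step 1: the sign of $\Lambda$ at small scales.} Fix $L$ and $c_0>0$. Let $M_j\to\infty$, $r_j\to0$ and $x_j\in F$ satisfy $m(x_j,t)\le M_j$ for $r_j\le t\le r_0$. Let $\chi_j$ be an $L$-bump at $(x_j,r_j)$, and put
\[
q_j:=\frac{\Lambda(\chi_j)}{M_j\,|\sigma|(B(x_j,3r_j))} .
\]
We claim:
\begin{itemize}
\item[(a)] $\liminf\re q_j\ge0$.
\item[(b)] Assume in addition that $\chi_j=1$ on $B(x_j,r_j)$, that $m(x_j,r_j)\ge c_0M_j$, and that $s(x_j,t)\le2(t/r_j)^{1/2}s(x_j,r_j)$ for $r_j\le t\le r_0$. Then $\liminf\re q_j>0$.
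\end{itemize}
Let $u_j$ be the rescaling \eqref{resc} at $x_j$, with radius $r_j$, rotation $e(x_j)$ and $M=M_j$. We rescale $\chi_j$ accordingly and keep its name. Then $e(x_j)^3q_j=\Lambda_j(\chi_j)/|\sigma_j|(B_3)$. Since $\re e(x_j)^3\ge1/2$, it suffices to show that every subsequence has a further subsequence along which this quotient tends to a real number that is nonnegative, and positive in case (b).

The sequence $u_j$ is aligned with $R=\infty$. We may assume that $u_j\to v$, that $\chi_j\to\chi$ uniformly, and that $|\sigma_j|(B_3)\to\ell$. Denote by $\phi_v$, $\sigma_v$, $\Lambda_v$ the objects associated with $v$, and by $F_j$ the image of $F_0$ in the rescaled variables.

Suppose first that $\ell>0$. By \eqref{dens}, every point of $\supp\sigma_v$ is a limit of points of $F_j$. Since $M_j\to\infty$, the third property of $F_0$ passes to the limit and gives \eqref{notip}. So Proposition \ref{prop:pos} applies to $v$. Use \eqref{Lam} with $B=B_t$, where $2<t<3$ and $\sigma_v(\partial B_t)=0$. The holomorphic parts converge uniformly on $B_2$. The kernels in the double integral are uniformly bounded and converge locally uniformly off the diagonal. The diagonal is negligible because $|\sigma_j|\rightharpoonup\sigma_v$ and $\sigma_v$ has no atoms. Hence the quotient tends to $\Lambda_v(\chi)/\ell\ge0$. In case (b) we have $\sigma_v(\overline{B_1})\ge\ell/(2\cdot3^{3/2})$, so the limit is positive.

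Suppose now that $\ell=0$, and use \eqref{Lam} with $B=B_3$. The double integral is $O(|\sigma_j|(B_3)^2)$. The function $\phi_v$ is holomorphic in $B_3$, and the holomorphic parts converge to it locally uniformly. We may assume that $\sigma_j/|\sigma_j|(B_3)$ converges in $B_3$ to a measure $\lambda$, which is nonnegative because $\omega\to0$. The quotient then tends to $2\int\chi\phi_v\,d\lambda$. By \eqref{dens}, every $y\in B_3\cap\supp\lambda$ is a limit of points $y_j\in F_j$. The sequence $u_j(y_j+\cdot)$ is aligned, by the second property of $F_0$. Lemma \ref{lem:perp} gives $\phi_v(y)\ge0$, so the limit is nonnegative. In case (b), $s_j(0,t)\to0$ for every $t$. Then $\phi_v$ is entire with bounded means, hence constant, and $|\phi_v|\ge c_0$. Also $\lambda(\overline{B_1})>0$. So the limit is positive, and the claim is proved.

Since the sequences were arbitrary, (a) and (b) hold uniformly with respect to centers and bumps as $M\to\infty$, for radii of order at most $M^{-1/2}$.

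\emph{Step 2: discs that contribute a positive amount.} Let $M$ be large. For $x\in F$ put
\[
\rho(x):=\sup\{t\le r_0:m(x,t)>M\}>0 .
\]
By \eqref{small}, $\rho(x)\le CM^{-1/2}$. We have $m(x,t)\le M$ on $[\rho(x),r_0]$, with equality at $\rho(x)$. Choose $r(x)\in[\rho(x),r_0]$ at which $s(x,t)t^{-1/2}$ is at least half of its supremum over this interval. Then
\begin{equation}\label{doub}
s(x,t)\le2\,(t/r(x))^{1/2}s(x,r(x))\qquad\text{for }\rho(x)\le t\le r_0 .
\end{equation}
Lemma \ref{lem:basic}(iii), applied in $B(x,r(x))$ with $c=0$, gives $M=m(x,\rho(x))\le Cm(x,r(x))$. Thus $m(x,r(x))\ge c_0M$ for an absolute constant $c_0$, and $r(x)\le CM^{-1/2}$ by \eqref{small}.

By Vitali's lemma there are finitely many $x_i\in F$, with $r_i=r(x_i)$, such that the discs $B(x_i,2r_i)$ are disjoint and the discs $B(x_i,6r_i)$ cover $F$. Let $\chi_i=\min\{1,(2-|z-x_i|/r_i)^+\}$. By (b) and \eqref{doub}, there is $c_1>0$ such that, for all large $M$,
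\begin{equation}\label{gain}
\sum_i\re\Lambda(\chi_i)\ge c_1M\,|\sigma|(F).
\end{equation}

\emph{Step 3: the remainder.} Let $O$ be an open set with $F\subset O\subset V$, to be chosen below. Fix a Lipschitz function $0\le\chi_0\le1$ with compact support in $O$ and equal to $1$ near $F$. For large $M$, the function $\chi_*:=\chi_0-\sum_i\chi_i$ takes values in $[0,1]$. Define
\[
\Phi(y):=\max\Big\{\min_ir_i,\ \sup\big\{t-\tfrac1{10}|y-y'|\ :\ y'\in V,\ t\le r_0,\ m(y',t)>121M\big\}\Big\}.
\]
This function is positive and $\frac1{10}$-Lipschitz, and $\Phi\le CM^{-1/2}$ by \eqref{small}. Moreover,
\begin{equation}\label{above}
m(y,t)\le121M\qquad\text{for }y\in V,\ \Phi(y)\le t\le r_0 .
\end{equation}
If $m(y',t)>121M$ and $|x_i-y'|<10t$, then $m(x_i,11t)>M$, so $11t\le\rho(x_i)$. Therefore $\Phi(x_i)\le r_i$, and $\Phi\le2r_i$ on $B(x_i,2r_i)$. It follows that $|\nabla\chi_*|\le2/\Phi$ almost everywhere, for large $M$.

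Take a maximal family of disjoint discs $B(y_l,\Phi_l/10)$, where $y_l\in\supp\chi_0$ and $\Phi_l=\Phi(y_l)$. The family is finite, the discs $B(y_l,\Phi_l/2)$ cover $\supp\chi_0$, and the discs $B(y_l,8\Phi_l)$ have bounded overlap. For large $M$ the latter are contained in $O$. Let $\vp_l$ be a partition of unity on $\supp\chi_0$, with $\vp_l$ supported in $B(y_l,\Phi_l)$ and $|\nabla\vp_l|\le C/\Phi_l$. There are two cases.
\begin{itemize}
\item If $B(y_l,2\Phi_l)$ contains a point $x\in F$, then $\vp_l\chi_*$ is a $C$-bump at $(x,2\Phi_l)$, and $2\Phi_l\ge\Phi(x)$. By \eqref{above} and (a),
\[
\re\Lambda(\vp_l\chi_*)\ge-o(1)\,M\,|\sigma|(B(y_l,8\Phi_l)).
\]
\item Otherwise $B(y_l,2\Phi_l)\subset O\setminus F$. By \eqref{crude} with $3r=2\Phi_l$, and by \eqref{above},
\[
|\Lambda(\vp_l\chi_*)|\le CM\,|\sigma|(B(y_l,2\Phi_l)).
\]
\end{itemize}
Summing over $l$ and adding \eqref{gain}, we obtain
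\[
\re\Lambda(\chi_0)\ge M\Big(c_1|\sigma|(F)-C|\sigma|(O\setminus F)-o(1)|\sigma|(O)\Big)\qquad\text{as }M\to\infty ,
\]
where $c_1$ and $C$ do not depend on $O$. Choose $O$ with $C|\sigma|(O\setminus F)\le c_1|\sigma|(F)/2$. Then the right-hand side tends to infinity. The left-hand side is finite by \eqref{Lam} and does not depend on $M$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
By Lemma \ref{lem:red} we may replace $u$ by the admissible function $|u|$, and we have to describe $\sigma|_Z$. This measure is supported in $\partial\Om$. Let $\Sigma_0$ be the set of points $x\in Z\cap\partial\Om$ with $\Theta^*(\mu,x)>0$ and $\limsup_{r\to0}m(x,r)<\infty$. By Lemma \ref{lem:good}(ii) and Proposition \ref{prop:main}, $\sigma|_Z$ is carried by $\Sigma_0$ and by its atoms.

\emph{The atoms.} Write an atom as $\sigma(\{x_i\})=\frac\pi2K_i^2\bar\tau_i$, with $K_i>0$ and $|\tau_i|=1$. As in the first lines of the proof of Proposition \ref{prop:pos}, the functions $\phi$ associated with $r^{-1/2}u(x_i+r\tau_iz)$ converge in $L^1_\loc$ to $K_i^2/(4z)$. The corresponding measures are bounded. Lemma \ref{lem:basic}(i) and (ii) give \eqref{tip}. The contribution of $x_i$ to $-\re\int\ta\,d\sigma$ is $-\frac\pi2K_i^2\,\ta(x_i)\cdot\tau_i$.

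\emph{Rectifiability.} Let $B\Subset U$ be a disc and $x\in\Sigma_0\cap B$. Since $2\db g=\mu-f$, we have
\[
\mu(B(x,r))\le Cr\,h(x,2r)^{1/2}+Cr^2 ,
\]
so $\Theta^*(\mu,x)<\infty$. Moreover $g-\Ca(\mu|_B)$ is locally bounded in $B$, and $|\langle g\rangle_{x,r}|\le h(x,r)^{1/2}$. Hence the means $\langle\Ca(\mu|_B)\rangle_{x,r}$ are bounded. They differ from the truncated Cauchy integrals of $\mu|_B$ by at most $C\mu(B(x,r))/r$. By Lemma \ref{lem:rect}, $\Sigma_0$ is rectifiable. On $\Sigma_0$ the measures $\mu$ and $\Hs$ are mutually absolutely continuous. Since $\Theta^*(|\sigma|,\cdot)$ is finite there, we also have $\sigma|_{\Sigma_0}=\varsigma\,\Hs|_{\Sigma_0}$ for some density $\varsigma$.

\emph{The density.} We differentiate $\mu$ and $\sigma$ with respect to $\Hs$ on Lipschitz graphs that cover $\Sigma_0$. For $\Hs$-almost every $x\in\Sigma_0$, this gives a line $T=\nu^\perp$ and a number $k>0$ such that
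\[
r^{-1}\mu(x+r\,\cdot)\rightharpoonup k\,\Hs|_T,\qquad r^{-1}\sigma(x+r\,\cdot)\rightharpoonup\varsigma(x)\,\Hs|_T .
\]
Let $\Sigma$ be a Borel set of such points, of full $\Hs$-measure in $\Sigma_0$, and fix $x\in\Sigma$. By Lemma \ref{lem:basic}(i), the functions $r^{-1}u(x+rz)$ are precompact as $r\to0$. Every limit $v$ satisfies $\Delta v=k\Hs|_T$, and $0\le v\le C|z|$ by \eqref{sup}. By Liouville's theorem $v-\frac k2|z\cdot\nu|$ is linear. It vanishes on $T$, because it is nonnegative there. So $v=k_+(z\cdot\nu)^++k_-(z\cdot\nu)^-$ and, by \eqref{twoplane},
\[
k_++k_-=k,\qquad(k_+^2-k_-^2)\,\bar\nu=\varsigma(x).
\]
As $k>0$, these equations determine $k_\pm$. The limit is therefore unique, which proves \eqref{flat}. Finally $-\re(\ta\varsigma)=(k_-^2-k_+^2)\,\ta\cdot\nu$, which proves \eqref{structure}. \qed

\section{Applications and a counterexample}\label{sec:appl}
\subsection{Hadamard's formula without regularity}
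\begin{corollary}\label{cor}
Let $\Om\subset\R^2$ be bounded and open, and let $J$ be one of the two functionals of Section \ref{sec:energy}.
\begin{itemize}
\item[(i)] Formula \eqref{structure} holds for $dJ(\Om)$ with no tip terms if and only if $dJ(\Om)$ is a measure without atoms.
\item[(ii)] Suppose that $dJ(\Om)$ is a measure and that $\R^2\setminus\Om$ has positive upper Lebesgue density at every point of $\partial\Om$. Then $\nu$ can be oriented so that $k_+=0$, and
\[
dJ(\Om)(\ta)=\int_\Sigma k_-^2\,\ta\cdot\nu\,d\Hs .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Statement (i) follows from Theorem \ref{thm1} with $U=\R^2$. At a tip, and at a point of $\Sigma$ where $k_+k_->0$, the set $\{u\ne0\}$ has Lebesgue density one by \eqref{tip} and \eqref{flat}. Since $u=0$ almost everywhere outside $\Om$, neither case occurs under the assumption of (ii).
\end{proof}
For example, let $f=1$ near $\overline\Om$. By scaling, $dJ(\Om)(\operatorname{Id})=4J(\Om)>0$. So if $\Om$ satisfies the density assumption in (ii) and its boundary is purely unrectifiable, then $dJ(\Om)$ is not a measure. For such a set the distributed expression cannot be replaced by any integral of $\ta$ over the boundary.

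\subsection{A cost functional with a Cantor part}
For a general cost functional the tensor in the distributed derivative is bilinear in the state and the adjoint state \cite{LLN}. The conclusion of Theorem \ref{thm1} can then fail, even for polynomial data.

\begin{proposition}\label{prop:cantor}
Let $J(\Om)=\int_\Om z_2\,u$, where $u\in H^1_0(\Om)$ solves $-\Delta u=1$. Let $E\subset[-\frac12,\frac12]$ be a translate of the middle-thirds Cantor set, and take $\Om=B_1\setminus E$. Then
\[
dJ(\Om)(\ta)=\int_{\partial B_1}\partial_nu\,\partial_np\;\ta\cdot n\,d\Hs-\frac18\int_E(1-z_1^2)\,\ta_2\,d\mu ,
\]
where $p=z_2(1-|z|^2)/8$, and $\mu$ is a nonzero finite positive measure without atoms on the $\Hs$-null set $E$.
\end{proposition}
\begin{proof}
The polynomial $p$ vanishes on $\partial\Om$ and solves $-\Delta p=z_2$, so it is the adjoint state, up to the sign convention. On every domain, $J$ is one quarter of the difference of the Dirichlet energies with sources $1\pm z_2$. Hence $dJ(\Om)=\frac14(G_{u+p}-G_{u-p})$, that is,
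\[
dJ(\Om)(\ta)=\int_\Om\big(\nabla u\otimes\nabla p+\nabla p\otimes\nabla u-(\nabla u\cdot\nabla p)I_2\big):D\ta-(\nabla p+z_2\nabla u)\cdot\ta .
\]
We have $u\ge0$. Testing its equation with $\vp\min\{u/t,1\}$ shows, as for \eqref{ident}, that $\mu:=\Delta u+1$ is a positive measure in $B_1$, supported in $E$. It has no atoms because it belongs to $H^{-1}(B_1)$. It is nonzero, since otherwise $u=(1-|z|^2)/4$, whereas $u$ vanishes quasi-everywhere on $E$, which has positive capacity.

Since $p$ is smooth, the divergence in $B_1$ of the tensor above is $\Delta u\nabla p+\Delta p\nabla u$. So $dJ(\Om)(\ta)=-\int\ta\cdot\nabla p\,d\mu$ for $\ta$ supported in $B_1$, and $\nabla p=(0,(1-z_1^2)/8)$ on $E$. Near $\partial B_1$ both $u$ and $p$ are smooth, and integration by parts gives the first term.
\end{proof}

\section{Comparison with other results}\label{sec:comp}
\subsection{Structure theorems and stationary solutions}
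The structure theorems of \cite{FS,L05,LP} apply to general shape functionals. They assume smooth cracks or finite perimeter, and they do not identify the coefficients. Theorem \ref{thm1} concerns one class of functionals, but the rectifiable set, the tips and the coefficients are all part of its conclusion. Proposition \ref{prop:cantor} shows that some restriction on the functional is needed. For Neumann cracks, Chambolle and Lemenant \cite{CL} obtained a square root profile at a nonsmooth tip, under connectedness and density assumptions on the crack.

Functions that are stationary for domain variations have been studied in \cite{TT,KW,Res,DHN}, and in \cite{Rod} when the Laplacian is a measure. In the scalar problems considered there, $\divv S$ is zero, of lower order, or the gradient of a bounded function, which gives monotonicity formulas or direct estimates on $\phi$. Here $\divv S$ is an arbitrary measure, and no pointwise monotonicity formula is available.

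\subsection{Cauchy transforms}
Tolsa \cite{T07} proved that a positive measure whose maximal Cauchy transform is finite almost everywhere is the sum of point masses, a rectifiable measure and a measure of zero linear density. In our setting no such finiteness is assumed. Establishing it away from the atoms is the content of Proposition \ref{prop:main}.

Several ideas in the proof come from elsewhere. The symmetrization \eqref{Lam} of the square of a Cauchy transform appears in \cite{TV,MPV}. Lipschitz stopping functions such as $\Phi$ are used in \cite{NTV}. Blowing up at points where a vector measure has a constant direction is standard; see for instance \cite{DR}. Lemma \ref{lem:perp} is an analogue of Brakke's perpendicularity theorem for the mean curvature of integral varifolds \cite{Bra}. To our knowledge, the averaging of the frequency against the force, and its combination with the sign of $\Lambda$, are new.

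The proof is two-dimensional and is restricted to the Laplacian with homogeneous Dirichlet conditions. We do not know whether, in dimension $d\ge3$, a derivative of order zero always splits into a Hadamard part of dimension $d-1$ and a crack-front part of dimension $d-2$.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:basic}}
(i) By \eqref{decomp}, $u_j$ is bounded in $W^{1,3}_\loc(B_R)$. So a subsequence converges locally uniformly, and weakly in $H^1_\loc$, to a continuous $v\ge0$ that is harmonic in $\{v>0\}$. The first identity in \eqref{ident} holds for $v$, since its proof does not involve $\sigma$. Hence, for $\vp\in C_c^\infty(B_R)$,
\[
\int\vp|\nabla u_j|^2=\frac12\int u_j^2\Delta\vp+\int f_ju_j\vp\ \to\ \frac12\int v^2\Delta\vp=\int\vp|\nabla v|^2 .
\]
The convergence is therefore strong in $H^1_\loc$, and $\phi_j\to\phi$ in $L^1_\loc$. The measures $\sigma_j$ are locally bounded and converge to $2\db\phi$, which is thus a measure.

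(ii) Let $w$ be the function in the conclusion. It has the same $\phi$ as $v$, so $\nabla v=\pm\nabla w$ almost everywhere. As $\partial_rw\ge0$ and $v(0)=0$, integration along rays gives $v\le w$. By \eqref{ident}, $w^2-v^2$ is harmonic. It is nonnegative and vanishes at the origin, so it is zero.

(iii) For $\rho\ge1/4$ take $c'=c$. Otherwise write
\[
\phi=\Ca(\sigma|_{B_{2\rho}})+\Ca(\sigma|_{B_1\setminus B_{2\rho}})+\psi ,
\]
where $\psi$ is holomorphic in $B_1$ and $\langle|\psi-c|\rangle_{0,1}\le C\delta$. The mean of the modulus of the first term over $B_\rho$ is at most $Cs(0,2\rho)\le C\delta\rho^{1/2}$. The second term is holomorphic in $B_{2\rho}$. Summing over dyadic annuli, we see that on $B_\rho$ it is bounded by $C\delta$ and its derivative by $C\delta\rho^{-1/2}$. Finally $|\psi-c|+|\psi'|\le C\delta$ on $B_\rho$. It suffices to take for $c'$ the value at the origin of the sum of the last two terms. \qed

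\end{document}
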